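# Power Cost Reduction without Forecasts: Spare Capacity Gives a Constant Competitive Ratio for Stationary Workloads under Arbitrary Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed data centers can lower their electricity bill by postponing and relocating work. We ask how well this can be done without forecasts, compared with an operator who knows the whole future. Prices are arbitrary and are revealed one server activation period at a time. The workload is divisible, stationary and independent of the prices, and classes with different delay weights are mutually independent. We prove that, with $1+\epsilon$ times as many servers, a simple age-based rule is $19/\epsilon^2$-competitive for expected power cost plus response time, measured in activation periods. The ratio does not depend on the price range, the number of data centers, the data locality constraints or the burstiness of the workload. Spare capacity is necessary in general. For i.i.d. arrivals with known rates, we also treat general convex costs and server activation charges, up to an additive variance term. Activation charges add a logarithmic term to the ratio, and we show that this is unavoidable.

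**Index Terms**—Power management, data center, competitive analysis, stationary workloads, resource augmentation

## 1 Introduction

An operator with data centers in several electricity markets can slow servers down, put them to sleep, and move work to cheaper places and times. Yao, Huang, Sharma, Golubchik and Neely [1] combined these controls in a two-time-scale algorithm, SAVE. For i.i.d. or finite-state Markov inputs, they bound its excess cost by $O(1/V)$ and its backlog by $O(V)$, where $V$ is a tuning parameter. Their benchmark is the cost attainable with unlimited delay, and their constants grow with the network size and the peak price. This leaves open the question behind their design: when prices cannot be predicted, can an online controller still trade delay for money about as well as any schedule could?

Work on arbitrary prices falls into two groups. The first extends Lyapunov optimization to arbitrary sample paths [2], [3], [4]. It gives additive cost guarantees, with constants that depend on peak rates and costs. The second uses competitive analysis [7], [8]. Its ratios grow with the ratio of the highest price to the lowest. Already for one job, the square root of that ratio is a lower bound, even with randomization [6].

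We show that this obstacle disappears for a stationary stream of work. The hard single-job instances release the job at a moment chosen with the future prices in mind. A stationary workload that is independent of the prices cannot be aimed in this way, however bursty it is. In our algorithm, waiting work offers a price that rises with its age. The analysis compares it, at each price level, with a *different* clairvoyant schedule: the one for the workload postponed by the time needed to reach that level. Stationarity makes all these schedules equally good in expectation.

The contributions are as follows. The model of Section 2 is assumed throughout.

- With $1+\epsilon$ times as many servers, the algorithm is $19/\epsilon^2$-competitive for power cost plus weighted response time, for every price sequence and every horizon. Suitably tuned, it matches any clairvoyant schedule within a factor $(1+\epsilon)^2$ in cost and $O(\epsilon^{-3})$ in mean response time. With polynomial power curves and no speed cap, a constant ratio needs no extra servers (Section 4.2).
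- Against a clairvoyant that meets deadlines, we obtain an $[O(1/V),O(V)]$ trade-off whose constants do not involve the peak price or the network size (Section 4.2).
- For i.i.d. arrivals with known rates, we allow general convex costs and a charge for waking servers. This adds a logarithmic term to the ratio and an additive variance term (Section 4.3).
- We prove that spare capacity, the order $V$ of the delay, and the logarithmic term are each necessary (Section 5).

## 2 Problem Formulation

There are $M$ data centers. Slots are grouped into frames $k=0,1,\dots$ of $T$ slots each.

### 2.1 The Workload Model

There are finitely many types of work. Type $i$ may be served at a set $E_i$ of data centers and has a delay weight $\omega_i\ge1$. An amount $A_i(r)\ge 0$ of it arrives in frame $r$; we call this *batch* $(i,r)$. The types are partitioned into classes, and types in one class have equal weights.

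**Assumption A.** For each class, the vector of arrivals of its types is a strictly stationary process indexed by $r\in\mathbb Z$, with finite means $\lambda_i$. Different classes are independent.

Only batches with $r\ge0$ enter the system. We put $\lambda=\sum_i\lambda_i>0$. If all weights are equal, one class suffices, and any dependence across time and types is allowed.

### 2.2 The Server Operation Model

Work is divisible and is sent to a data center in the frame in which it is served. At the start of frame $k$, the prices $p_j(\tau)\ge0$ for the slots $\tau$ of that frame are revealed. Data center $j$ activates a real number $N_j(k)\in[0,N_j]$ of servers for the frame. It runs them at a speed $b_j(\tau)\in[0,b_{\max}]$ that may change every slot.

The prices form an arbitrary fixed sequence. Random prices independent of the workload are covered by conditioning.

### 2.3 The Cost Model

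Slot $\tau$ costs $p_j(\tau)N_j(k)P_j(b_j(\tau))$, where the power curve $P_j\ge0$ is continuous, convex and nondecreasing. Let $F_{jk}(z)$ be the least cost of serving $z$ units in frame $k$, or $\infty$ if this is impossible. Since $NP_j(z/N)$ is jointly convex in $(N,z)$, the function $F_{jk}$ is convex.

From here on, $F_{jk}:[0,\infty)\to[0,\infty]$ may be *any* convex, nondecreasing, lower semicontinuous function with $F_{jk}(0)=0$. This also allows outages and tiered tariffs. Let $S_{jk}(w)\in[0,\infty]$ be the amount of capacity whose marginal cost is at most $w$. Then

$$F_{jk}(z)=\int_0^\infty (z-S_{jk}(w))^+\,dw. \tag{1}$$

Fix $0<\epsilon\le1$ and put $s=1+\epsilon$. The online controller has $sN_j$ servers at data center $j$. Its cost function is $sF_{jk}(z/s)$, which satisfies (1) with $sS_{jk}$ in place of $S_{jk}$.

### 2.4 The Cost and Delay Minimization Problem

Fix a horizon of $n$ frames, unknown to the controller. Let $Q_i(k)$ be the type-$i$ work that arrived in frames $0,\dots,k$ and was not served before frame $k$. Let $C$ be the expected power cost over the horizon, and put

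$$R=\mathbb E\sum_{k<n}\sum_i\omega_iQ_i(k),\qquad J=VC+R,$$

where $V>0$. A unit that arrives in frame $r$ and is served in frame $k$ has response time $k-r+1$. Thus $R$ is the total weighted response time, truncated at the horizon.

A *clairvoyant policy* is any measurable map from the entire arrival path to a feasible schedule for the original fleet. It knows all prices and the horizon, and it may serve work in its arrival frame. We write $C^*,R^*,J^*$ for its performance. Always

$$R^*\ge n\sum_i\omega_i\lambda_i\ge\lambda n. \tag{2}$$

The goal is an online policy with $J$ at most a constant times $J^*$, for every clairvoyant policy.

### 2.5 Model Discussion

Spare capacity plays the role of the slackness condition in [1]. Unlike [1], we use real server counts and no minimum count, and we omit bandwidth limits until Section 4.3. By convexity, rounding a count up adds at most the idle power of one server.

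We also assume that the current frame's prices are known. If they are only estimated within a factor $1+\delta$, independently of the workload, the bounds lose at most a factor $(1+\delta)^2$.

Stationarity cannot simply be dropped. Let a single unit arrive in frame 0, when the unit price is 1. Afterwards the price stays at $\theta$ with probability $1/\theta$ and at 0 otherwise. For $V=\theta$ and $n\ge\theta^2$, every online policy has $J\ge\theta$ with any fleet, while a clairvoyant attains $J^*\le3$.

## 3 The Age-Based Greedy Exchange (AGE) Algorithm

### 3.1 Control Actions

AGE is specified by a *ladder* with two parts:

- bids $0=v_0<v_1<\cdots$ tending to infinity, with increments $\Delta_\ell=v_\ell-v_{\ell-1}$;
- integer round lengths $h_{i\ell}\ge0$ for $\ell\ge1$, equal within each class, with $\sum_\ell h_{i\ell}=\infty$.

Put $u_{i1}=1$ and $u_{i,\ell+1}=u_{i\ell}+h_{i\ell}$. In frame $k$, AGE does the following.

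- *Bidding.* Unserved work from a batch $(i,r)$ with $r<k$ has level $\ell$ if $u_{i\ell}\le k-r<u_{i,\ell+1}$. It bids $v_\ell$ per unit.
- *Routing.* Assign part of this work to eligible data centers, with resulting loads $z_j(k)$, so as to maximize
$$\text{total bid of the assigned work}-\sum_j sF_{jk}(z_j(k)/s). \tag{3}$$
Ties are broken by any fixed measurable rule.
- *Server management.* Each data center uses the server count and the per-slot speeds that serve its load at least cost.

### 3.2 Properties and Implementation

Problem (3) is a transportation problem with convex costs, solved once per frame. The controller stores only the ages of waiting work. It uses no arrival rates, price bounds or forecasts.

## 4 AGE: Design and Performance Analysis

### 4.1 Algorithm Design

Call data center $j$ *$\ell$-blocked* in frame $k$ if a positive amount of work that is eligible for $j$ and has level at least $\ell$ is left unserved in that frame. Let $z_j^\ell(k)$ be the part of $z_j(k)$ that has level at least $\ell$.

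**Lemma 1.** *For $\ell\ge1$ and $v_{\ell-1}\le w<v_\ell$,*

$$z_j^\ell(k)\ge (z_j(k)-sS_{jk}(w))^+ + sS_{jk}(w)\,\mathbf 1\{j\text{ is }\ell\text{-blocked in frame }k\}.$$

**Proof.** Suppose $j$ is blocked. It serves no work of lower level, since exchanging some of that work for unserved work would increase (3). Also $z_j(k)\ge sS_{jk}(w)$, since otherwise more work could be added at a marginal cost of at most $w<v_\ell$. So the claim holds with equality.

Suppose $j$ is not blocked. There is nothing to prove unless $z_j(k)>sS_{jk}(w)$. In that case the last units have marginal cost above $w\ge v_{\ell-1}$. Removing a little work of level below $\ell$ would increase (3), so $z_j^\ell(k)=z_j(k)$. □

Fix a clairvoyant policy with $C^*<\infty$ and loads $z_j^*(k)$. Define

$$c(w)=\mathbb E\sum_{k<n,\,j}(z_j(k)-sS_{jk}(w))^+,\qquad c^*(w)=\mathbb E\sum_{k<n,\,j}(z^*_j(k)-S_{jk}(w))^+ .$$

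By (1), these functions integrate to $C$ and $C^*$. Define also

$$m_\ell=\mathbb E\sum_i\ \sum_{r\ge0:\ r+u_{i\ell}<n}\big[\text{part of }(i,r)\text{ not served by AGE before frame }r+u_{i\ell}\big],$$

$$d_i(h)=\mathbb E\sum_{r\ge0:\ r+h<n}\big[\text{part of }(i,r)\text{ not served by the clairvoyant before frame }r+h\big].$$

Thus $m_\ell$ is the expected work that reaches level $\ell$ within the horizon. We have $m_1\le\lambda n$, and $m_\ell=0$ for large $\ell$. Each $d_i$ is nonincreasing, and

$$d_i(0)=\lambda_in,\qquad \sum_i\omega_i\sum_{h\ge0}d_i(h)=R^*. \tag{4}$$

Put $D_\ell=\sum_i d_i(h_{i\ell})$. The next lemma is the main step.

**Lemma 2.** *Under Assumption A, for $\ell\ge1$, $v_{\ell-1}\le w<v_\ell$ and $0\le\gamma\le s$,*

$$c(w)+\gamma m_{\ell+1}\le m_\ell+\gamma c^*(w)+\gamma D_\ell. \tag{5}$$

*Consequently,*

$$C+\gamma\sum_{\ell\ge1}\Delta_\ell m_{\ell+1}\le\sum_{\ell\ge1}\Delta_\ell m_\ell+\gamma C^*+\gamma\sum_{\ell\ge1}\Delta_\ell D_\ell. \tag{6}$$

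**Proof.** Let $\mathcal B$ be the random set of pairs $(j,k)$ with $k<n$ that are $\ell$-blocked in the run of AGE. Put $\Theta=\mathbb E\sum_{(j,k)\in\mathcal B}S_{jk}(w)$. All work served at level at least $\ell$ before frame $n$ is counted in $m_\ell$. Summing Lemma 1 therefore gives

$$c(w)+s\Theta\le m_\ell. \tag{7}$$

Define the postponed workload $A_i'(r)=A_i(r-u_{i\ell})$. The shift is constant within each class, so $A'$ has the same law as $A$ by Assumption A. Apply the clairvoyant policy to $A'$, with the original prices, and call its loads $z_j'(k)$.

Take a batch $(i,r)$ that contributes a positive amount $Y_{ir}$ to the sum defining $m_{\ell+1}$, and put $r'=r+u_{i\ell}$. In every frame of the window $[r',r'+h_{i\ell})$, this batch has level $\ell$ and is partly left unserved. So every data center in $E_i$ is $\ell$-blocked throughout the window. Moreover, $r'+h_{i\ell}<n$.

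Batch $(i,r')$ of $A'$ has size $A_i(r)\ge Y_{ir}$. The clairvoyant either serves each unit of it within the window, and hence at a pair in $\mathcal B$, or has not served it before frame $r'+h_{i\ell}$. This is also true when the window is empty. Distinct batches of $A$ correspond to distinct batches of $A'$. Hence, on every sample path,

$$\sum_{i,r}Y_{ir}\le\sum_{(j,k)\in\mathcal B}z'_j(k)+L'\le\sum_{(j,k)\in\mathcal B}S_{jk}(w)+\sum_{k<n,\,j}(z_j'(k)-S_{jk}(w))^++L',$$

where $L'$ is the random sum defining $D_\ell$, evaluated on $A'$.

The last two terms are functions of $A'$ alone, so their expectations are $c^*(w)$ and $D_\ell$. Thus $m_{\ell+1}\le\Theta+c^*(w)+D_\ell$. Multiplying by $\gamma$ and using $\gamma\Theta\le s\Theta$ in (7) proves (5). Integrating over $w$ and summing over $\ell$ gives (6). □

The proof needs no independence between $\mathcal B$ and $A'$. This is why burstiness and mixing times do not appear in the bounds.

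### 4.2 Performance Bounds

**Theorem 1 (Competitiveness of AGE).** *In the model of Section 2, let Assumption A hold and put $\rho=1+\epsilon/2$. Run AGE with $(1+\epsilon)N_j$ servers and the ladder*

$$v_\ell=(\rho^\ell-1)/V,\qquad h_{i\ell}=\lfloor\rho^\ell/\omega_i\rfloor. \tag{8}$$

*For every price sequence, every horizon and every clairvoyant policy,*

$$C\le(1+\epsilon)\Big(C^*+\frac{R^*}{V}\Big),\qquad VC+R\le\frac{19}{\epsilon^2}\,(VC^*+R^*).$$

**Proof.** We have $V\Delta_\ell=\rho^\ell-\rho^{\ell-1}$. Since $d_i$ is nonincreasing and $\omega_i\ge1$, (4) gives

$$V\sum_\ell\Delta_\ell D_\ell\le\sum_i\int_1^\infty d_i(\lfloor y/\omega_i\rfloor)\,dy=R^*-\lambda n.$$

Also $V\Delta_1=\epsilon/2$, and for $\ell\ge2$,

$$V(s\Delta_{\ell-1}-\Delta_\ell)=\frac{\epsilon^2}{4}\rho^{\ell-2}\ge\frac{\epsilon^2}{9}\rho^\ell.$$

Taking $\gamma=s$ in (6) yields

$$VC+\frac{\epsilon^2}{9}\sum_{\ell\ge2}\rho^\ell m_\ell\le sJ^*+\frac\epsilon2m_1-s\lambda n\le sJ^*-\rho m_1 .$$

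Therefore

$$VC+\frac{\epsilon^2}{9}\sum_{\ell\ge1}\rho^\ell m_\ell\le sJ^*, \tag{9}$$

which contains the cost bound.

A unit of type $i$ is counted in $Q_i$ during its arrival frame, and then for at most $h_{i\ell}$ frames at each level $\ell$ that it reaches. Since $\omega_ih_{i\ell}\le\rho^\ell$, (2) gives

$$R\le R^*+\sum_{\ell\ge1}\rho^\ell m_\ell. \tag{10}$$

By (9) and (10), $VC+R\le R^*+9sJ^*/\epsilon^2\le19J^*/\epsilon^2$. □

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) For any clairvoyant policy with $0<C^*<\infty$, the choice $V=R^*/(\epsilon C^*)$ gives $C\le(1+\epsilon)^2C^*$ and $R\le38R^*/\epsilon^3$.*

*(b) Suppose $P_j(b)=P_j(0)+a_jb^\alpha$ with $\alpha\ge1$, and speeds are not capped. Then an online policy using the original fleet has $J\le19e\alpha^2J^*$.*

*(c) Suppose each type consists of divisible jobs of a fixed size, and a job is charged $\omega_i$ times its size per frame until it is entirely finished. With $(1+\epsilon)^2N_j$ servers, an online policy is $38/\epsilon^3$-competitive for this objective.*

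**Proof.** Part (a) is substitution.

For (b), simulate AGE with $\epsilon=1/\alpha$. Replace $sN$ servers at speed $b$ by $N$ servers at speed $sb$. This multiplies the cost by at most $s^{\alpha-1}\le e$.

For (c), we use the standard conversion from fractional response time [17]. Multiply all server counts and all service amounts of AGE by $s$. While a real job is unfinished, at least a fraction $\epsilon/s$ of it remains in the simulation. So the objective is at most $(s/\epsilon)J$. The clairvoyant's whole-job objective is at least $J^*$. □

Part (b) includes the cubic power curve used in [1], with the speed cap removed. The bounds improve when the benchmark has to meet deadlines.

**Theorem 2 (Deadline Benchmarks).** *Let Assumption A hold. Suppose the clairvoyant gives all type-$i$ work a response time of at most $H_i$, a positive integer that is constant within each class. Put $\bar c=C/(\lambda n)$ and $\bar c^*=C^*/(\lambda n)$. Run AGE with $(1+\epsilon)N_j$ servers and $h_{i\ell}=H_i$.*

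*(a) If $\Delta_\ell=1/V$, then*

$$\bar c\le\bar c^*+\frac1V,\qquad \frac1{\lambda n}\,\mathbb E\sum_{k<n}\sum_i\frac{Q_i(k)}{H_i}\le1+\Big(1+\frac1\epsilon\Big)(1+V\bar c^*).$$

*(b) If $\Delta_\ell=s^{\ell-1}/V$, then $\bar c\le s\bar c^*+1/V$. For every integer $L\ge0$, the expected amount of work that is still unserved on reaching age $1+LH_i$ within the horizon is at most $\lambda n(1+sV\bar c^*)s^{-L}$.*

**Proof.** Here $D_\ell=0$. In (a), inequality (6) with $\gamma=1$ telescopes to $C\le C^*+m_1/V$. With $\gamma=s$, it gives $\epsilon\sum_{\ell\ge1}m_\ell\le s(m_1+VC^*)$. The counting behind (10) bounds $\mathbb E\sum_{k,i}Q_i(k)/H_i$ by $\lambda n+\sum_\ell m_\ell$.

In (b), integrate (5) with $\gamma=s$ over $[0,v_L)$. The sum telescopes to

$$\int_0^{v_L}c(w)\,dw+\frac{s^Lm_{L+1}}V\le\frac{m_1}V+sC^*.$$

This bounds $m_{L+1}$, and letting $L\to\infty$ bounds $C$. □

### 4.3 Extension to Activation Charges and General Convex Costs

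The slow time scale of [1] stands in for the expense of waking servers. We now charge that expense explicitly.

Let $y_j(k)\in[0,1]$ be the active fraction of fleet $j$, with $y(-1)=0$. Let $x(k)\ge0$ be the vector of service offered to the types. Frame $k$ costs

$$G_k(x(k),y(k))+\sum_j\beta_j\,(y_j(k)-y_j(k-1))^+,\qquad\beta_j>0.$$

The operating cost $G_k$ takes values in $[0,\infty]$ and is revealed at the start of frame $k$. We assume that it is closed, convex and nondecreasing in $x$, that $G_k(0,0)=0$, and that for $\kappa\ge1$,

$$G_k(x,y')\le\kappa\,G_k(x,y)\quad\text{whenever } y\le y'\le\kappa y,\ y'\in[0,1]^M. \tag{11}$$

The server model satisfies (11), because the same load can be spread over more servers. Type-dependent speeds, transfer charges and per-frame bandwidth limits also fit this form. A system *scaled by $a$* offers $ax$ at $a$ times both costs. The quantities $C^*$ and $J^*$ now include activation charges.

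**Theorem 3 (Activation Charges).** *In this model, let the arrival vectors be i.i.d. over frames, with known means $\lambda_i>0$ and finite variances. Put*

$$\beta=\sum_j\beta_j,\qquad\Lambda=\ln(1+V\beta/\lambda),\qquad B=\sum_i\frac{\omega_i\operatorname{Var}A_i(0)}{2\lambda_i}.$$

*There is an online policy for the system scaled by $s^2$ such that, for every sequence $(G_k)$, every horizon and every clairvoyant policy,*

$$C_{\rm operating}\le\frac{s^2J^*}{V},\qquad C_{\rm activation}\le\frac{2s^2\Lambda J^*}{V},\qquad R\le\frac{38}{\epsilon^2}J^*+\frac{nB}{\epsilon}.$$

**Proof.** *The policy.* Simulate a system scaled by $s$ in which exactly $\lambda_i$ units of type $i$ arrive per frame and bid according to (8). Let $W_k(x)$ be the total bid of the oldest $x_i$ waiting units of each type, with excess service worth zero. Extend $W_k$ linearly to negative coordinates, so that it is finite, concave and nondecreasing.

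We add an entropic regularizer, following [16]. Put $\eta=\lambda/(V\beta)$, and let $\Psi$ be a separable convex function with

$$\partial_j\Psi(y)=\frac{\beta_j}{\Lambda}\ln(1+y_j/\eta).$$

Write $\zeta(k)=\nabla\Psi(y(k))$ and $\delta(k)=\zeta(k)-\zeta(k-1)$. Note that $0\le\zeta_j(k)\le\beta_j$. In frame $k$, choose $(x(k),y(k))$ to maximize

$$W_k(sx)/s-G_k(x,y)-\Psi(y)+\zeta(k-1)\cdot y .$$

A maximizer exists, because $sx$ can be restricted to at most the waiting work. The simulation offers $sx(k)$, oldest work first. The real system uses the same $y(k)$ and offers $s^2x(k)$. The simulation is deterministic, and $m_\ell$ now refers to it.

*Optimality conditions.* There is a supergradient $\pi(k)\ge0$ of $W_k$ at $sx(k)$ such that, for all feasible $(x,y)$,

$$G_k(x(k),y(k))+\delta(k)\cdot y(k)-\pi(k)\cdot x(k)\le G_k(x,y)+\delta(k)\cdot y-\pi(k)\cdot x. \tag{12}$$

By concavity and $W_k(0)=0$,

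$$\sum_{k<n} s\,\pi(k)\cdot x(k)\le\sum_{k<n}W_k(sx(k))\le\sum_\ell\Delta_\ell m_\ell. \tag{13}$$

Moreover, $\pi_i(k)\ge v_\ell$ whenever type-$i$ work of level $\ell$ is left unserved in frame $k$.

*Comparison with the clairvoyant.* Let $\bar x(k)$ and $\bar y(k)$ be its expected served work and expected active fractions. Put $\xi_j=\beta_j-\zeta_j\in[0,\beta_j]$. Summation by parts gives

$$\sum_{k<n}\delta_j(k)\bar y_j(k)=\sum_{k<n}\xi_j(k-1)\big(\bar y_j(k)-\bar y_j(k-1)\big)-\xi_j(n-1)\bar y_j(n-1).$$

This is at most the activation charge of $\bar y_j$. By Jensen's inequality,

$$\sum_{k<n}\big[G_k(\bar x(k),\bar y(k))+\delta(k)\cdot\bar y(k)\big]\le C^*. \tag{14}$$

Suppose simulated batch $(i,r)$ contributes to $m_{\ell+1}$, and put $r'=r+u_{i\ell}$. It contributes at most $\lambda_i$, and $\pi_i\ge v_\ell$ throughout $[r',r'+h_{i\ell})$. The real batch $(i,r')$ has mean $\lambda_i$. The clairvoyant serves it in this window, except for the part counted in $D_\ell$. Hence

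$$\sum_{k<n,\,i}\bar x_i(k)\mathbf 1\{\pi_i(k)\ge v_\ell\}\ge m_{\ell+1}-D_\ell .$$

Multiplying by $\Delta_\ell$ and summing over $\ell$ gives

$$\sum_{k<n}\pi(k)\cdot\bar x(k)\ge\sum_\ell\Delta_\ell(m_{\ell+1}-D_\ell). \tag{15}$$

Insert $(\bar x(k),\bar y(k))$ in (12), sum over $k$, multiply by $s$, and use (13)–(15). The result is (6) with $\gamma=s$ and with $C$ replaced by

$$\hat C=s\sum_{k<n}\big[G_k(x(k),y(k))+\delta(k)\cdot y(k)\big].$$

So (9) holds with $\hat C$ in place of $C$. In particular, $\hat C\le sJ^*/V$.

*Operating cost.* We can write $y_j=g_j(\zeta_j)$ with $g_j$ nonnegative and increasing. Then $\delta_j(k)y_j(k)\ge\int_{\zeta_j(k-1)}^{\zeta_j(k)}g_j$. These integrals telescope to a nonnegative number. The simulated operating cost is therefore at most $\hat C$, and the real one is at most $s\hat C$.

*Activation cost.* If $\delta_j(k)<0$, then $y_j(k)<1$. In (12), keep $x=x(k)$ and multiply these coordinates of $y(k)$ by $1+t$, for small $t>0$. By (11),

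$$\sum_jy_j(k)\,(-\delta_j(k))^+\le G_k(x(k),y(k)).$$

It follows that $s\sum_{k,j}y_j(k)\delta_j(k)^+\le\hat C$. The inequality $a-b\le a\ln(a/b)$ gives

$$\beta_j(y_j(k)-y_j(k-1))^+\le\Lambda\,(y_j(k)+\eta)\,\delta_j(k)^+.$$

Since $\delta_j(k)\le\beta_j$, the simulated activation cost is at most $\Lambda(\hat C+s\eta\beta n)$. By (2), this is at most $2s\Lambda J^*/V$. The real cost is $s$ times as large.

*Response time.* By (9), (10) and $\hat C\ge0$, the simulated response time is at most $19J^*/\epsilon^2$. Let $q_i(k)$ and $\tilde q_i(k)$ be the real and simulated backlogs at the start of frame $k$. They obey

$$q_i(k+1)=(q_i(k)-s^2x_i(k))^++A_i(k),\qquad\tilde q_i(k+1)=(\tilde q_i(k)-sx_i(k))^++\lambda_i.$$

Define $Z_i(0)=0$ and $Z_i(k+1)=(Z_i(k)+A_i(k)-s\lambda_i)^+$. Induction gives $q_i(k)\le s\tilde q_i(k)+Z_i(k)$.

Kingman's bound [18] states that a reflected random walk started at zero, with i.i.d. increments of mean $-\mu<0$ and variance $\sigma^2$, has mean at most $\sigma^2/(2\mu)$ at all times. Thus $\sum_i\omega_i\mathbb EZ_i(k)\le B/\epsilon$, which gives the last claim. □

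## 5 Lower Bounds

All instances below have constant arrivals and unit weights. The online policy may be randomized and may serve work in its arrival frame. When prices are random, expectations include them.

**Theorem 4.**

*(a) Spare capacity. Let $\epsilon\le1/3$. For every online policy with fleet factor $1+\epsilon$, there is an instance with outages in which a clairvoyant pays nothing and has response times at most 2, while $\limsup_n R/(\lambda n)\ge1/(448\epsilon)$.*

*(b) Extra delay. For every integer $H\ge1$ and even $K\ge4$, there is a single-site instance with $\lambda=1$, unlimited capacity and random prices in $[1,3]$ with the following property. A clairvoyant with response times at most $2H$ has long-run cost $2-2/K$. Every online policy with $\limsup_n C/n\le2-1/K$ has $\limsup_n R/n\ge H(K/(2\pi^2)-1)$.*

*(c) Activation charges. For arbitrarily large $\Lambda$, there are single-site instances of Section 4.3 with $B=0$ and random prices in which every online policy, with any fleet, has $J\ge\Omega(\Lambda)J^*$ for some clairvoyant policy.*

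By (a), the ratio in Theorem 1 cannot be $o(1/\epsilon)$. By (b), the trade-off in Theorem 2(a) has the optimal order in $V$ for fixed $\epsilon$. By (c), Theorem 3 has the optimal order in $\Lambda$.

**Proof of (a).** Take $I\ge128/\epsilon$ types, with $I$ divisible by 4, each receiving one unit per frame. Each type has a private data center, and each pair of types shares another. Service is free, and capacities vary over time. We define the capacities inductively from the policy's *expected* behavior, so they form a fixed sequence.

Group the frames into episodes of two. At the start of an episode, let $q_i$ be the expected backlogs and $\bar q$ their average. Sort the types by $q_i$ and split them into consecutive pairs. Call a pair *close* if its gap is at most $1/8$.

A type outside the close pairs has private capacity 1 in both frames. A close pair has only its shared center in the first frame, with capacity 1. In the second frame, the member that received less expected service has private capacity 1, and the other has private capacity 2. All other capacities are zero. The clairvoyant gives the shared unit to the former member and clears all work in each episode.

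In a close pair, let the former member's expected online share be $s\theta$, where $\theta\le1/2$. Put $\tau=1-\theta\in[1/2,1]$. The two expected backlogs change by at least $\tau-3\epsilon$ and $-\tau-3\epsilon$. Every backlog outside the close pairs changes by at least $-3\epsilon$.

Let $\Phi=\sum_i(q_i+2)^2$. The offset 2 keeps the lower bounds nonnegative, so they may be squared. Each type contributes at least $-6\epsilon(q_i+2)$ to the change in $\Phi$. Each close pair contributes at least a further $2\tau(\tau-1/8)\ge1/4$.

If $\bar q\le1/\epsilon$, the lowest $I/4$ pairs lie in $[0,2/\epsilon]$. At most $16/\epsilon\le I/8$ of them fail to be close, so at least $I/8$ pairs are close. If $\bar q>1/\epsilon$, then $\epsilon I(\bar q+2)>I$. In both cases the change in $\Phi$ is at least

$$I/32-7\epsilon I(\bar q+2).$$

Suppose the upper long-run average of $\bar q+2$ were below $1/(224\epsilon)$. Then $\Phi$ would grow at least linearly, forcing $\bar q\to\infty$, a contradiction. Each episode contributes at least $I(\bar q+2)$ to $R$ and $2I$ to $\lambda n$, which proves (a). □

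**Proof of (b).** Let $X_b$ be a stationary simple random walk on the cycle $\mathbb Z_K$. During block $b$, consisting of $H$ frames, the unit price is $p_b=2+\cos(2\pi X_b/K)$. The clairvoyant serves each block's work in that block or the next, whichever is cheaper. It saves $\mathbb E(p_b-p_{b+1})^+=2/K$ per unit.

Let $q_b$ be the online backlog after block $b$. Over $n=NH$ frames, the online cost is

$$H\sum_{b<N}p_b+\sum_{b<N-1}q_b(p_{b+1}-p_b)-p_{N-1}q_{N-1}.$$

Given the past, the mean of $p_{b+1}-p_b$ is at least $-(1-\cos(2\pi/K))\ge-2\pi^2/K^2$.

The backlog grows by at most one per frame. Hence $\sum_b\mathbb Eq_b\le R/H+n$ and $(\mathbb Eq_{N-1})^2\le2R$. If $\bar R=\limsup_n R/n$ is finite, then

$$\limsup_n C/n\ge2-\frac{2\pi^2}{K^2}\Big(\frac{\bar R}H+1\Big),$$

and (b) follows. □

**Proof of (c).** Fix an integer $t\ge1$, and put $g=t2^t$, $L=tg$ and $V=tL$. One unit arrives per frame. A server serves one unit per frame and costs 1 to activate. Keeping it active in frame $k$ costs $p(k)$, where the $p(k)\in\{0,1\}$ are independent fair bits. The original fleet has $g$ servers, so $\Lambda=\ln(1+t^44^t)=\Theta(t)$. Let $n\ge2V$ be a multiple of $L$.

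Split time into blocks of $L$ frames, each made of $g$ groups of $t$ frames. The clairvoyant serves each block's work during one group of the next block, using all $g$ servers. It picks a group with all prices zero if there is one. This fails with probability at most $e^{-t}\le1/t$. Thus $C^*\le2n/t$ and $R^*\le2Ln$, so $J^*\le4Ln$.

Let $N(k)$ be the online server count. Then

$$p(k)N(k-1)\le p(k)N(k)+(N(k-1)-N(k))^+ .$$

The bit $p(k)$ is independent of $N(k-1)$. The total decrease of $N$, plus $N(n-1)$, equals the activation cost. Summing gives $C\ge\frac12\mathbb E\sum_{k<n}N(k)$.

If the policy serves at least $n/2$ units in expectation, then $VC\ge Vn/4$. Otherwise $R\ge n^2/8\ge Vn/4$. In either case $J\ge(t/16)J^*$. □

## 6 Related Work

**Lyapunov optimization.** The model is adapted from [1]. The closest guarantees for arbitrary prices are those of universal scheduling [2], [3]. They compare cost with a policy of fixed lookahead, and their backlog bounds depend on worst-case parameters. Liang and Modiano [4] study utility regret and queue length against constrained adversaries. Yu, Neely and Wei [5] combine arbitrary costs with i.i.d. constraints, against the best fixed decision. Theorem 1 instead bounds both cost and delay in terms of those of an unrestricted clairvoyant schedule.

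**Competitive analysis.** Online search [6] and its extensions to workload shifting [7], [8] impose hard deadlines and allow adversarial timing of demand. Their ratios depend on the price range. Our results do not contradict their lower bounds, because we assume stationarity and charge for delay. Kulkarni and Munagala [9] study machine scheduling with time-varying processing costs. For a fixed energy price, constant ratios are known for speed scaling [10] and for capacity scaling with a backlog [12]. The right-sizing model of [11] allows varying costs but carries no work between periods.

**Prophet inequalities.** For cost minimization with a single purchase, no constant ratio is possible in general, even with i.i.d. costs [19]. The stationary prophet inequality of [20] concerns reward maximization with Poisson supply and demand.

**Borrowed techniques.** Resource augmentation is due to Kalyanasundaram and Pruhs [13]. Waiting times appear as scheduling weights in [14], and rising bids are familiar from auction algorithms [15]. The regularizer in Section 4.3 comes from [16] and was applied to right-sizing in [21]. Pairing nearly equal queues in Theorem 4(a) adapts the adversary for the edge orientation problem [22]. To our knowledge, the comparison in Lemma 2 and the resulting ratio, free of both the price range and the network size, are new.

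## 7 Conclusions

For stationary workloads that are independent of the prices, a little spare capacity lets a forecast-free controller match a clairvoyant's power cost plus delay within a constant factor. When waking servers is charged, foresight is worth a logarithmic factor that no amount of capacity removes.

The optimal ratio in Theorem 1 lies between orders $1/\epsilon$ and $1/\epsilon^2$, and we have not determined it. Theorem 3 requires i.i.d. arrivals with known rates. We also do not treat workloads correlated with prices, dependent classes of different weights, or precedence constraints among tasks.
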